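\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\sA}{\mathsf{A}}
\newcommand{\sB}{\mathsf{B}}
\newcommand{\sD}{\mathsf{D}}
\newcommand{\sF}{\mathsf{F}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\sZ}{\mathsf{Z}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\ff}{\mathbf{f}}
\newcommand{\eps}{\varepsilon}
\newcommand{\lmax}{\lambda_{\max}}
\newcommand{\lmin}{\lambda_{\min}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\diag}{diag}

\newtheorem{proposition}{Proposition}
\newtheorem{theorem}[proposition]{Theorem}
\theoremstyle{definition}
\newtheorem{definition}[proposition]{Definition}

\title{Curvature Beyond the Effective Sharpness}
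\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how the hidden layer widths $m_1,\dots,m_l$ of a rich regime multilayer perceptron with width scale $m$ shape the spectrum of its loss Hessian. For wide networks with homogeneous activations, we determine the bulk of the spectrum at every step of stochastic gradient descent, for any width pattern, minibatch, learning rate and depthwise gradient scaling, and bound its edge from both sides in terms of the current Gram matrices and activation patterns. At initialization, negative curvature is governed by the single number $\sum_k k(l+1-k)m/m_k$. For one example we find both extreme eigenvalues exactly, and for ReLU a closed formula gives the sharpness of every width pattern up to the optimal factor $\sqrt e$. Polynomial width patterns have two critical exponents. The initial Hessian of a deep network is asymptotic to its Gauss--Newton part exactly when the exponent exceeds $1$. The quadratic pattern is the first to attain, up to a logarithm, the least possible negative curvature.
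\end{abstract}

\section{Introduction}\label{intro}
Gradient descent with learning rate $\eta$ is stable on a quadratic only if the eigenvalues of the Hessian lie in $[0,2/\eta]$. Neural networks tend to train at the upper end of this interval, the Edge of Stability (EOS) of \citet{Cohen}. To go further, \citet{Terjek} introduced the Normalized Update Parameterization ($\nu$P), a rich regime multilayer perceptron (MLP) whose $l$ hidden layers have widths $m_k=(l+1-k)^r m$. In the experiments reported there, a depthwise gradient scaling scheme tolerates very large learning rates and works best with $r=2$. The accompanying theory expands the loss along the update and locates the EOS using the effective sharpness, which is the curvature in that one direction.

As we will see, the initial effective sharpness of an example in a wide network is the same for all width patterns. This raises a question: \emph{where in the Hessian does the width pattern show up, and is the quadratic one special?} We find it in the part that the Gauss--Newton approximation discards. In the rich regime, this part has a number of nonvanishing eigenvalues of each sign that is proportional to the width. We describe them throughout training by a nonlinear pass over the forward and backward Gram matrices. The widths enter only through its nonlinear term. Estimating where the pass breaks down singles out the exponents $r=1$ and $r=2$.

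Earlier work is reviewed in \S~\ref{related} and our results are listed in \S~\ref{contribs}. In \S~\ref{main} we set up the problem, state three theorems and apply them to $\nu$P. We discuss what remains open in \S~\ref{conclusion}.

\subsection{Related work}\label{related}
\citet{Lee} and \citet{Andreyev} studied the EOS of stochastic gradient descent (SGD) through the curvature along minibatch gradients. \citet{Terjek} factored this curvature into norms, soft ranks and cosines, and we start from the same expression for the Hessian. \citet{Littwin} showed that at initialization, Gauss--Newton curvature dominates along the gradient of wide networks. \citet{Noci} observed that the top Hessian eigenvalues barely depend on width in the $\mu$P of \citet{Yang}, which is the case $r=0$, and analyzed two-layer linear networks.

\citet{Jacot} found the Hessian spectrum throughout training in the kernel regime, where the non Gauss--Newton part vanishes in operator norm. In the rich regime they described two moments at initialization and noted that the higher ones should not vanish. \citet{Karakida} estimated the top Gauss--Newton eigenvalue, and \citet{Bahri} modeled shallow Hessians under a freeness assumption. \citet{Singh} and \citet{Arjevani} obtained structural results on rank and inertia. \citet{Montanari} described the Hessian of two-layer networks along gradient descent when sample size and input dimension grow proportionally. Here the data are fixed and the widths grow.

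Other effects of depth and width are better understood. The sum $\sum_k 1/m_k$ controls gradient fluctuations \citep{Hanin}. At equal widths, the squared norm of the Jacobian grows linearly in $l$, with a constant involving $e$ \citep{Pennington}. \citet{Jelassi} derived the learning rate scale $l^{-3/2}$ for $\mu$P from the first order change in preactivations, which \citet{Chizat} related to an angle between feature updates and the backward pass. That scale is the reciprocal of the curvature we find at $r=0$. We are not aware of published results that locate the extreme Hessian eigenvalues of deep rich regime networks as a function of the width pattern.

Our proofs use Gaussian conditioning \citep{Bayati,Bolthausen}, a matrix Dyson equation of the kind studied by \citet{Helton}, the sign symmetrization of \citet{Hanin}, strong asymptotic freeness \citep{Fan} and the finite dimensional reduction of outliers familiar from \citet{Benaych}. Testing a nonlinear equation on its first iterate is an idea from \citet{Kalton}.

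\subsection{Contributions}\label{contribs}
We prove
\begin{itemize}
\item a formula for the bulk Hessian spectrum at every step of scaled SGD, with explicit upper and lower bounds on its edge,
\item a law for the extreme eigenvalues at initialization that holds for minibatches, uniformly over depths and nonincreasing width patterns, and identifies $r=1$ and $r=2$ as critical and
\item exact limits of both extreme eigenvalues for one example, outliers included, with a closed form estimate of the sharpness whose constants are optimal.
\end{itemize}

\section{Curvature beyond the effective sharpness}\label{main}

We use the setting of \citet{Terjek} with general widths $m_k=w_km$, where $w_1,\dots,w_l$ are positive integers. For $r\ge0$, $\nu$P is the pattern $w_k=\lceil(l+1-k)^r\rceil$. Let $\phi(s)=as+b|s|$ with $(a,b)\neq(0,0)$, let $\phi'(s)=a+b\sgn(s)$, and put
\[
\sigma^2=(a^2+b^2)^{-1},\qquad \eps_k=(\sigma^2w_k)^{-1}.
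\]
The matrices $\theta_k\in\R^{m_k\times m_{k-1}}$ for $k\in[1:l+1]$ start with independent $\mathcal N(0,\sigma^2/m)$ entries. The loss $\ell$ is $C^2$ in its first argument. On a minibatch $(x_i,y_i)_{i\in[1:n]}$, the forward and backward vectors are
\begin{align*}
f_{0,i}&=x_i, & f_{k,i}&=w_k^{-1/2}\phi(\theta_kf_{k-1,i}), \qquad N_i=\theta_{l+1}f_{l,i},\\
b_{l+1,i}&=\nabla\ell(N_i,y_i), & b_{k,i}&=w_k^{-1/2}\phi'(\theta_kf_{k-1,i})\circ(\theta_{k+1}^*b_{k+1,i}),
\end{align*}
with $*$ the transpose and $\circ$ the entrywise product. Their $n\times n$ Gram matrices are $F_k$ and $B_k$.

Fix a sequence of minibatches and let $\nabla_t$ be the gradient of the average loss on the $t$th one. Scaled SGD subtracts $\eta\Xi_t\nabla_t$ from the parameter, where $\Xi_t$ multiplies layer $k$ by $\xi_{k,t}>0$. The scales may be any functions of the forward and backward vectors computed so far. This covers plain SGD and the scheme
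\begin{equation}\label{eq:scheme}
\xi_{k,t}=\tr(\tfrac1nF_{k-1,t})^{-1/2}\tr(\tfrac1nB_{k,t})^{-1/2}
\end{equation}
of \citet{Terjek}. As in that work, the Hessian $\partial\nabla_t$ is computed with $\phi''=0$, which is exact wherever no preactivation vanishes. We study
\[
\cH_t=\Xi_t^{1/2}\,\partial\nabla_t\,\Xi_t^{1/2}.
\]
Its Rayleigh quotient at $\Xi_t^{1/2}\nabla_t$ is the effective sharpness $S_t$, and its top eigenvalue is the sharpness. Its Gauss--Newton part, the term containing $\nabla^2\ell$, is denoted $\cG_t$. Unless stated otherwise, limits are in probability as $m\to\infty$ with everything else fixed.

\begin{definition}[State]
The \emph{gate} of neuron $j$ in layer $k$ is $D=\diag(\sigma\phi'((\theta_kf_{k-1,i})_j):i\in[1:n])$. A \emph{state} specifies, for each $k\in[1:l]$, positive semidefinite $\sF_k,\sB_k\in\R^{n\times n}$ and a distribution on the finite set of possible gates, with expectation $\E_k$. The state at step $t$ consists of $\sF_k=\frac1n\xi_{k,t}F_{k-1,t}$, $\sB_k=\frac1n\xi_{k+1,t}B_{k+1,t}$ and the empirical distribution of the gates in layer $k$.
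\end{definition}

For $X,Y\succeq0$ and $z\ge0$ with $z\lmax(XY)<1$, let $\Phi_z(X,Y)=X(I-zYX)^{-1}$.

\begin{definition}[Curvature pass]
Given a state and $\zeta\ge0$, the \emph{curvature pass} is the system
\begin{equation}\label{eq:pass}
P_k=\sF_k+\hat P_{k-1},\qquad Q_k=\sB_k+\hat Q_{k+1}\qquad\text{for }k\in[1:l],
\end{equation}
where $\hat P_0=\hat Q_{l+1}=0$ and
\[
\hat P_k=\E_k\Phi_{\zeta\eps_k}(DP_kD,Q_k),\qquad \hat Q_k=\E_k\Phi_{\zeta\eps_k}(DQ_kD,P_k)\qquad\text{for }k\in[1:l].
\]
A \emph{supersolution} is a family $P_k,Q_k\succeq0$ such that $\zeta\eps_k\lmax(DP_kDQ_k)<1$ for all gates of positive probability and \eqref{eq:pass} holds with $\succeq$ in place of equality.
\end{definition}

Solving order by order, and layer by layer within each order, gives a unique solution in formal power series of $\zeta$. We mark its coefficients by superscripts. The first two orders are linear passes:
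\begin{equation}\label{eq:linear}
\hat P^{(0)}_k=\E_k[DP^{(0)}_kD],\qquad
\hat P^{(1)}_k=\E_k\big[D\hat P^{(1)}_{k-1}D+\eps_k(DP^{(0)}_kD)Q^{(0)}_k(DP^{(0)}_kD)\big],
\end{equation}
and likewise with $P$ and $Q$ exchanged and the layers reversed. Order zero has the form of the neural tangent kernel recursion and does not involve the widths. Put
\[
v_k=\eps_k\max_D\lmax(DP^{(0)}_kDQ^{(0)}_k),
\]
where the maximum runs over the gates of positive probability in layer $k$. Let $W$ be the least number such that $v_k\le W$, $\hat P^{(1)}_k\preceq W\hat P^{(0)}_k$ and $\hat Q^{(1)}_k\preceq W\hat Q^{(0)}_k$ for all $k$. We now state our first result. All proofs are in Appendix~\ref{proofs}.

\begin{theorem}[Bulk Spectrum During Training]\label{thm:bulk}
Every state has a unique symmetric measure $\varrho$ on $\R\setminus\{0\}$ of bounded support such that $\int\lambda^{2j+2}d\varrho=2\sum_k\tr(\sB_k\hat P^{(j)}_k)$ for all $j\ge0$. Let $\Lambda$ be the supremum of its support, with $\Lambda=0$ if $\varrho=0$.
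\begin{enumerate}
\item[(i)] Fix $t$, $M$ and a bounded continuous function $g$ vanishing near $0$. Let $\varrho_t$ be the measure of the state at step $t$. On the event that all its matrices $\sF_k,\sB_k$ have norm at most $M$,
\[
\frac{\sigma^2}{m}\tr g(\cH_t)-\int g\,d\varrho_t\to0 .
\]
\item[(ii)] $\Lambda^{-2}$ is the supremum of those $\zeta$ for which the curvature pass has a supersolution.
\item[(iii)] $W\le\Lambda^2\le e\sum_{k=1}^lv_k$. If $n=1$, then also $\Lambda^2\le9W$.
\end{enumerate}
\end{theorem}

The learning rate is arbitrary here, and the training dynamics are not assumed to have a limit. However much the features have moved, the bulk depends on the past only through the current state. For $n=1$, the linear passes \eqref{eq:linear} give its edge within a factor of $3$, at any depth and step.

Two consequences concern the objects of \citet{Terjek}. First, the soft rank $R(X)=\tr(X)^2/\tr(X^2)$ satisfies $\lmax(X)\le\tr(X)R(X)^{-1/2}$, so
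\[
\Lambda^2\le e(|a|+|b|)^2\sum_{k=1}^l\frac{\tr(P^{(0)}_k)\tr(Q^{(0)}_k)}{w_k\,R(P^{(0)}_k)^{1/2}R(Q^{(0)}_k)^{1/2}} .
\]
Raising these soft ranks lowers the bound in the same way as widening a layer does. Second, suppose that all backward vectors shrink by a common factor. Under plain SGD, $\Lambda$ shrinks by that factor. Under \eqref{eq:scheme}, the $\sF_k$ and $\sB_k$ change by reciprocal factors and $\varrho$ stays the same. With this scheme, small residuals alone do not remove negative curvature.

We turn to initialization, taking $\Xi_0=I$. The scales \eqref{eq:scheme} converge at $t=0$ to a constant that is the same for all layers, depths and width patterns, so they only rescale what follows. The key quantity is
\[
\Sigma=\sum_{k=1}^l\frac{k(l+1-k)}{w_k}.
\]

\begin{theorem}[Width Pattern Law]\label{thm:width}
Let $b\ne0$ and let the inputs be nonzero, with no two on a common line through the origin. Let $\ell$ be convex in its first argument, with $\nabla\ell(0,y_1)\neq0$ and $\nabla^2\ell(0,y_1)\ne0$. There are $c,C,l_0>0$, depending only on $\phi$, $\ell$ and the minibatch, such that for all $l\ge l_0$ and $w_1\ge\dots\ge w_l$, with probability tending to $1$,
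\[
c\sqrt\Sigma\le-\lmin(\cH_0)\le\|\cH_0-\cG_0\|\le C\sqrt\Sigma,\qquad cl\le\|\cG_0\|\le Cl
\]
and $c(l+\sqrt\Sigma)\le\lmax(\cH_0)\le C(l+\sqrt\Sigma)$.
\end{theorem}

For one example we can also locate the outliers. The \emph{unit state} has $n=1$, $\sF_k=\sB_k=1$ and $D=\sigma(a\pm b)$ with equal probabilities. Its curvature pass reads
\[
P_1=Q_l=1,\qquad P_{k+1}=1+\psi_kP_k,\qquad Q_{k-1}=1+\psi_kQ_k,
\]
where $\psi_k=\psi(\zeta\eps_kP_kQ_k)$ and $\psi(z)=\E[D^2/(1-zD^2)]$. Let $\Lambda_1$ be its edge. For $\zeta<\Lambda_1^{-2}$ the power series solution converges, and we use it to define a quadratic form on $\R^{l+1}$ by
\[
\cT_\zeta(u)=\sum_{k=1}^l\Big(1-\frac1{\psi_k}\Big)\left(\frac{(u_1+\dots+u_k)^2}{P_k}+\frac{(u_{k+1}+\dots+u_{l+1})^2}{Q_k}\right).
\]
Here $u$ lists coordinates along the $l+1$ layerwise gradients, so $\cT_\zeta$ acts on the same space as the second order Taylor tensor of \citet{Terjek}. It accounts for the coupling of this space to the rest of the Hessian.

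\begin{theorem}[Extreme Eigenvalues]\label{thm:exact}
Let $n=1$ and $x\neq0$. Suppose that $\nabla^2\ell(0,y)\succeq0$ and that $\gamma=\nabla\ell(0,y)\ne0$ is an eigenvector for its top eigenvalue $h$. Put $\kappa=\E D^4$ in the unit state, and
\[
c_0=\|x\|\|\gamma\|,\qquad S=(l+1)h\|x\|^2,\qquad V=\frac{c_0^2\kappa}{\sigma^2}\Sigma,\qquad \lambda_0=\frac{S+\sqrt{S^2+4V}}2 .
\]
\begin{enumerate}
\item[(i)] We have $S_0\to S$, $\lmax(\cH_0)\to\lambda_+$ and $\lmin(\cH_0)\to-\lambda_-$, where
\[
\lambda_\pm=\inf\Big\{\lambda>c_0\Lambda_1:\ \cT_{c_0^2/\lambda^2}(u)\pm\frac{S}{\lambda}\frac{(u_1+\dots+u_{l+1})^2}{l+1}<\|u\|^2\text{ for all }u\ne0\Big\}.
\]
\item[(ii)] If $ab(a^2-b^2)=0$, which covers the ReLU, the absolute value and the identity, then
\[
\lambda_0\le\lambda_+\le e^{V/(2\lambda_0^2)}\lambda_0\le\sqrt e\,\lambda_0
\qquad\text{and}\qquad \tfrac12V\le\lambda_-^2\le eV
\]
for all depths and width patterns. Over these, $\lambda_+/\lambda_0$ has minimum $1$ and supremum $\sqrt e$.
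\item[(iii)] For $r=2$ and any $(a,b)$, we have $\lambda_-^2\sim V\sim c_0^2\kappa\sigma^{-2}\,l\log l$ as $l\to\infty$.
\end{enumerate}
\end{theorem}

The assumption on the loss holds for cross entropy and for the square loss with a nonzero target. For instance, take a unit input, ten classes, $a=b=\frac12$ and the depth $l=8$ used by \citet{Terjek}. The effective sharpness tends to $0.9$ for every $r$. The limiting sharpness is at least $10.8$, $6.1$ and $4.3$ for $r=0$, $1$ and $2$, respectively.

Evaluating $\Sigma$ in Theorem~\ref{thm:width} gives the following orders of growth in depth for $\nu$P.
\begin{center}
\begin{tabular}{lccccc}
\toprule
 & $r<1$ & $r=1$ & $1<r<2$ & $r=2$ & $r>2$\\
\midrule
$\|\cG_0\|$ & $l$ & $l$ & $l$ & $l$ & $l$\\
$\lmax(\cH_0)$ & $l^{(3-r)/2}$ & $l$ & $l$ & $l$ & $l$\\
$-\lmin(\cH_0)$ and $\|\cH_0-\cG_0\|$ & $l^{(3-r)/2}$ & $l$ & $l^{(3-r)/2}$ & $\sqrt{l\log l}$ & $\sqrt l$\\
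\bottomrule
\end{tabular}
\end{center}

The first transition is at $r=1$. The relative error of the Gauss--Newton approximation vanishes with depth exactly when $r>1$. In the setting of Theorem~\ref{thm:exact}(ii) with $h>0$, this is also exactly when the ratio of the sharpness to the effective sharpness tends to $1$.

The second transition is at $r=2$. Every pattern that keeps $w_l=1$, as $\nu$P does, has $\Sigma\ge l$. The quadratic pattern is the first polynomial one to reach this floor up to a logarithm. Moreover, the Cauchy--Schwarz inequality gives
\[
\Sigma\sum_{k=1}^lw_k\ge\Big(\sum_{k=1}^l\sqrt{k(l+1-k)}\Big)^2\ge\frac{l^4}{16}.
\]
Reaching the floor therefore takes at least order $l^3m$ neurons, which is what $r=2$ uses. Larger exponents spend polynomially more neurons and reduce the negative curvature only by a factor of order $\sqrt{\log l}$.

\section{Limitations and future directions}\label{conclusion}
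The width tends to infinity before the depth, the minibatch size or the number of steps grows, and we give no rates. Theorem~\ref{thm:bulk} does not see isolated eigenvalues, so during training it bounds the sharpness only from below. Extending Theorem~\ref{thm:exact}(i) to positive times would give an exact description of progressive sharpening in wide networks. We do not know the best constant that can replace $9$ in Theorem~\ref{thm:bulk}(iii) for $n>1$. Finally, our results concern local curvature. They show in what sense the quadratic pattern is distinguished, but they do not prove that it trains better.

\appendix

\section{Proofs and additional results}\label{proofs}

Norms are Euclidean for vectors and parameters, and operator norms for operators. The Gaussian matrices below have operator norms that are bounded with probability tending to $1$, with bounded moments of all orders. Since $\Phi_z(X,Y)=X^{1/2}(I-zX^{1/2}YX^{1/2})^{-1}X^{1/2}$, we have
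\begin{equation}\label{eq:phi}
X\preceq\Phi_z(X,Y)\preceq(1-z\lmax(XY))^{-1}X .
\end{equation}
The map $\Phi$ is monotone in $z$, $X$ and $Y$. Indeed, it equals $(X^{-1}-zY)^{-1}$ for invertible $X$, and the general case follows by continuity.

Let $\mathcal X=\bigoplus_{k=1}^l\R^{m_k}\otimes\R^n$, with one copy of $\R^n$ for each hidden neuron. On the copy belonging to a neuron of layer $k$ with gate $D$, let $\sD$, $\sF$ and $\sB$ act as $\eps_k^{1/2}D$, $\sF_k$ and $\sB_k$. Let $\sA$ map layer $k-1$ to layer $k$ by $\theta_k\otimes I$ for $k\in[2:l]$, and let it vanish on layer $l$. Put
\[
\sL=(I-\sA\sD)^{-1}=\sum_{j<l}(\sA\sD)^j,\qquad \sZ=\sB^{1/2}\sD\sL\sF^{1/2}.
\]
We first show that the singular values of $\sZ$ carry the bulk.

\begin{proposition}[Reduction to Singular Values]\label{prop:reduce}
We have $\|\cH_t-\cG_t\|\le2\|\sZ\|$. For $\lambda>0$ and either sign, the number of eigenvalues of $\pm\cH_t$ above $\lambda$ and the number of singular values of $\sZ$ above $\lambda$ differ by at most a constant independent of $m$ and $\lambda$.
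\end{proposition}
\begin{proof}
Let a dot denote the derivative in a parameter direction $\delta=(\delta_k)$. With fixed gates the network is linear in each layer, so
\begin{equation}\label{eq:hess}
\langle\delta,\partial\nabla_t\delta\rangle=\frac1n\sum_i\langle\dot N_i,\nabla^2\ell(N_i,y_i)\dot N_i\rangle+\frac2n\sum_i\sum_{k=1}^l\langle\delta_{k+1}^*b_{k+1,i},\dot f_{k,i}\rangle .
\end{equation}
Here $\dot f=\sD(\alpha+\sA\dot f)$ with $\alpha_{k,i}=\delta_kf_{k-1,i}$, that is, $\dot f=\sD\sL\alpha$. Define maps into $\mathcal X$ by
\[
(U_f\delta)_{k,i}=(\xi_k/n)^{1/2}\delta_kf_{k-1,i},\qquad (U_b\delta)_{k,i}=(\xi_{k+1}/n)^{1/2}\delta_{k+1}^*b_{k+1,i}.
\]
Then $U_fU_f^*=\sF$ and $U_bU_b^*=\sB$, so we have polar decompositions $U_f=\sF^{1/2}O_f$ and $U_b=\sB^{1/2}O_b$. By \eqref{eq:hess},
\[
\cH_t-\cG_t=O^*MO,\qquad O=\begin{pmatrix}O_f\\O_b\end{pmatrix},\qquad M=\begin{pmatrix}0&\sZ^*\\ \sZ&0\end{pmatrix}.
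\]
As $\|O\|^2\le2$, the norm bound follows.

The range of $U_fU_b^*$ lies in $\bigoplus_k\operatorname{span}(b_{k,i}:i\in[1:n])\otimes\R^n$, so $O_fO_b^*$ has rank at most $ln^2$. Hence $OO^*=\Pi+E$, where $\Pi=\diag(O_fO_f^*,O_bO_b^*)$ is a projection and $E=\Pi E\Pi$ has rank at most $2ln^2$. The same rank bound holds for $(OO^*)^{1/2}-\Pi$. The nonzero eigenvalues of $O^*MO$ are those of $(OO^*)^{1/2}M(OO^*)^{1/2}$, which differs from $\Pi M\Pi=M$ by bounded rank. Since $\cG_t$ has rank at most $nm_{l+1}$, interlacing finishes the proof.
\end{proof}

The weights and the gates are dependent, but a change of bounded rank removes the dependence.

\begin{proposition}[Decoupling]\label{prop:decouple}
On an enlarged probability space there are matrices $\tilde\theta_k$, jointly distributed as the initial weights and independent of the forward vectors, backward vectors and gates of steps $0,\dots,t$, such that each $\theta_{k,t}-\tilde\theta_k$ has rank at most $5n(t+1)$.
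\end{proposition}
\begin{proof}
Each update of layer $k$ is a combination of the $n$ matrices $b_{k,i}f_{k-1,i}^*$. The listed quantities can thus be computed by accessing each $\theta_{k,0}$ only through $n(t+1)$ products $\theta_{k,0}f$ and $n(t+1)$ products $\theta_{k,0}^*b$, with every query determined by earlier answers. Given those answers, a query is a fixed linear observation of a Gaussian vector, and the component orthogonal to it keeps its distribution. By induction on the queries, we can write $\theta_{k,0}=\bar\theta_k+\Pi_k'\tilde\theta_k\Pi_k$ with $(\tilde\theta_k)$ independent of all answers. Here $\Pi_k$ and $\Pi_k'$ project away from the right and left queries, and $\Pi_k'\bar\theta_k\Pi_k=0$. Both $\bar\theta_k$ and $\tilde\theta_k-\Pi_k'\tilde\theta_k\Pi_k$ have rank at most $2n(t+1)$, and $\theta_{k,t}-\theta_{k,0}$ has rank at most $nt$.
\end{proof}

We next solve the decoupled model. With $\zeta=s^2$, define
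\[
K=\begin{pmatrix}-s\sF&I-\sA\sD\\ I-\sD\sA^*&-s\sD\sB\sD\end{pmatrix},\qquad G=K^{-1}.
\]
Expanding around $s=0$ gives a power series whose coefficients are polynomials in $\sA$ and $\sA^*$. It converges geometrically when $s\|\sZ\|<1$, and its diagonal blocks are
\begin{equation}\label{eq:G}
G_{11}=s\sL^*\sD\sB^{1/2}(I-\zeta\sZ\sZ^*)^{-1}\sB^{1/2}\sD\sL,\qquad
G_{22}=s\sL\sF^{1/2}(I-\zeta\sZ^*\sZ)^{-1}\sF^{1/2}\sL^* .
\end{equation}
For an operator $X$ on $\mathcal X$, write $X[j,j']$ for its $n\times n$ block at two neurons. Let $\tau_k(X)=\frac{\sigma^2}m\sum_jX[j,j]$, with the sum over layer $k$.

\begin{proposition}[Gaussian Limit]\label{prop:limit}
Let the weights in $\sA$ have the initial distribution. Let $\sD,\sF,\sB$ be deterministic, with states converging to a given state.
\begin{enumerate}
\item[(a)] If $D$ has positive probability in layer $k$, the average of $G[j,j]$ over the neurons of that layer with gate $D$ converges coefficientwise to
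\[
g_{k,D}=\begin{pmatrix}-sP_k&I\\ I&-s\eps_kDQ_kD\end{pmatrix}^{-1}.
\]
\item[(b)] The measure $\varrho$ of Theorem~\ref{thm:bulk} exists. Away from $0$, it is the weak limit of the measure with mass $\sigma^2/m$ at each singular value of $\sZ$ and at its negative.
\item[(c)] $0\preceq\hat P^{(j+1)}_k\preceq\Lambda^2\hat P^{(j)}_k$ and $0\preceq\hat Q^{(j+1)}_k\preceq\Lambda^2\hat Q^{(j)}_k$ for all $j\ge0$.
\end{enumerate}
\end{proposition}
\begin{proof}
We argue coefficientwise. The averages in (a) and the partial traces $\tau_k$ have bounded moments. By the Gaussian Poincar\'e inequality their variances are $O(m^{-2})$. Pass to a subsequence along which they all converge to constants. For now, let $g=g_{k,D}$, $s\hat P_k$ and $s\hat Q_k$ denote the limits of the average, of $\tau_k(\sD G_{22}\sD)$ and of $\tau_k(G_{11})$, and define $P_k,Q_k$ by \eqref{eq:pass}.

Let $j$ be in layer $k$ and $j'$ in layer $k-1$, and let $\partial$ be the derivative in $(\theta_k)_{jj'}$. For $c\in\{1,2\}$, the identity $\partial G=-G(\partial K)G$ gives
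\[
\partial G_{2c}[j',j]=G_{22}[j',j']\,\sD[j',j']\,G_{1c}[j,j]+G_{21}[j',j]\,\sD[j',j']\,G_{2c}[j',j].
\]
Integrate by parts in $(\sA\sD G_{2c})[j,j]=\sum_{j'}(\theta_k)_{jj'}\sD[j',j']G_{2c}[j',j]$ and average over the $j$ with gate $D$. By Cauchy--Schwarz, the second term has sum $O(m)$ over $j,j'$, against a normalization of order $m^{-2}$. The average therefore tends to $s\hat P_{k-1}g_{1c}$. The same computation with $\theta_{k+1}$ shows that the average of $(\sD\sA^*G_{1c})[j,j]$ tends to $s\eps_kD\hat Q_{k+1}Dg_{2c}$. Averaging the diagonal blocks of $KG=I$ now yields the formula in (a).

Inverting it gives $g_{22}=s\Phi_\zeta(P_k,\eps_kDQ_kD)$ and $g_{11}=s\Phi_\zeta(\eps_kDQ_kD,P_k)$. Gates of vanishing frequency do not contribute to $\tau_k$, and $\sigma^2m_k/m=1/\eps_k$. Hence $s\hat P_k=\E_k[Dg_{22}D]$ and $s\hat Q_k=\eps_k^{-1}\E_kg_{11}$, which is the curvature pass. Its formal solution is unique, so the full sequence converges.

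By \eqref{eq:G}, $\frac{\sigma^2}m\tr((\sZ\sZ^*)^{j+1})\to\sum_k\tr(\sB_k\hat P^{(j)}_k)$. Since $\|\sZ\|$ is bounded, (b) follows. Also by \eqref{eq:G}, $\hat P^{(j)}_k$ is the limit of $\tau_k(Y(\sZ^*\sZ)^jY^*)$ with the bounded operator $Y=\sD\sL\sF^{1/2}$. For $\Lambda'>\Lambda$, only $o(m)$ singular values exceed $\Lambda'$, and these do not affect the limit. This gives (c) for $\hat P_k$, and $G_{11}$ gives it for $\hat Q_k$.
\end{proof}

The following result turns estimates of the edge into the construction of supersolutions.

\begin{proposition}[Comparison Principle]\label{prop:edge}
For $0\le\zeta<\Lambda^{-2}$, the formal series converge and their sums are a supersolution with equality in \eqref{eq:pass}. Conversely, if there is a supersolution at $\zeta_1$, then $\zeta_1\le\Lambda^{-2}$, and the supersolution dominates the sums of the series at every $\zeta\in[0,\zeta_1]$.
\end{proposition}
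\begin{proof}
Convergence follows from Proposition~\ref{prop:limit}(c). Suppose that $\zeta_0<\Lambda^{-2}$ is the first value at which $z=\zeta\eps_k\lmax(DP_kDQ_k)$ reaches $1$, for some $k$ and some gate $D$ of probability $p>0$. The pass holds on $[0,\zeta_0)$ by analyticity. There it implies $\zeta\eps_k\tr(Q_k\hat P_k)\ge pz/(1-z)$. The right side diverges at $\zeta_0$ and the left side does not, a contradiction.

For the converse, call a matrix function \emph{realizable} if it has the form $X(\zeta)=C^*(I-\zeta M)^{-1}C$ with $M\succeq0$ and $I-\zeta_1M\succ0$. Its Taylor coefficients are positive semidefinite and its series converges at $\zeta_1$. Positive semidefinite constants are realizable, and the class is closed under nonnegative combinations and under $X\mapsto DXD$.

Let $X$ and $Y=C'^*(I-\zeta M')^{-1}C'$ be realizable with $\zeta_1\eps\lmax(X(\zeta_1)Y(\zeta_1))<1$. With $J=\eps^{1/2}C'C^*$, we have
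\[
\Phi_{\zeta\eps}(X,Y)=C^*\big(I-\zeta M-\zeta J^*(I-\zeta M')^{-1}J\big)^{-1}C .
\]
The matrix being inverted is positive definite at $\zeta_1$ by assumption. It is also the Schur complement of the lower right block in $I-\zeta M''$, where
\[
M''=\begin{pmatrix}M+J^*J&J^*M'^{1/2}\\ M'^{1/2}J&M'\end{pmatrix}\succeq0 .
\]
Thus $I-\zeta_1M''\succ0$ and $\Phi_{\zeta\eps}(X,Y)$ is realizable.

Now iterate the pass from $\hat P=\hat Q=0$. By monotonicity, the iterates at $\zeta_1$ stay below the supersolution, so by induction they are all realizable. Each Taylor coefficient agrees with that of the formal solution after finitely many iterations. All partial sums of the formal series at $\zeta_1$, including those of $\hat P_k$, are therefore dominated by the corresponding values for the supersolution. In particular $\sum_j\zeta_1^j\int\lambda^{2j+2}d\varrho<\infty$, which forces $\zeta_1\Lambda^2\le1$.
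\end{proof}

The next two propositions concern one unit input at initialization, with $\sF=\sB=I$ and hence $\sZ=\sD\sL$. Let $\sD_k$ be the block of $\sD$ on layer $k$. Backpropagate all output coordinates by
\[
\bb_{l+1}=I,\qquad \bb_k=\sD_k\theta_{k+1}^*\bb_{k+1}\in\R^{m_k\times m_{l+1}} .
\]
We use the strong asymptotic freeness theorem of \citet[\S4.2]{Fan} in the following form. Take a Gaussian orthogonal ensemble matrix with entry variance of order the inverse dimension, and a fixed number of complementary coordinate projections whose normalized ranks have positive limits. Then the norm of any self-adjoint polynomial in them converges to the largest absolute value in the support of its limiting spectral distribution.

\begin{proposition}[One Example]\label{prop:one}
Up to an isometry of parameter space and an event of vanishing probability, the gates are independent of the weights and are i.i.d.\ with values $\sigma(a\pm b)$ of equal probability. Moreover,
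\[
\|f_k\|\to1,\qquad N\to0,\qquad \bb_k^*\bb_k\to I,\qquad \|\sZ\|\to\Lambda_1 .
\]
If $k\le l$ and $v$ is a bounded vector determined by the gates and $\theta_1,\dots,\theta_l$, then $\bb_k^*v\to0$.
\end{proposition}
\begin{proof}
Let $E_1,\dots,E_l$ be independent uniform diagonal sign matrices, let $E_0$ and $E_{l+1}$ be identities, and put $\theta_k'=E_k\theta_kE_{k-1}$. Then $\theta'$ is Gaussian and independent of the $E_k$. Given $\theta'$ and $E_1,\dots,E_{k-1}$, the preactivation $E_k\theta_k'E_{k-1}f_{k-1}$ has independent uniform signs unless $f_{k-1}=0$, which is exponentially unlikely. The $E_k$ commute with the gates, so with the gates fixed, the isometry $\theta\mapsto\theta'$ preserves the output. This proves the first claim.

The limits of $\|f_k\|$ and $\bb_k^*\bb_k$ follow layer by layer from the law of large numbers and $\E D^2=1$. Both $N$ and $\bb_k^*v$ are $\theta_{l+1}$ applied to a bounded vector independent of it, so they tend to $0$. Finally, condition on the gates. The operator $\sA$ consists of the subdiagonal blocks of one Gaussian orthogonal ensemble matrix, and $\sD$ is a combination of the projections onto the neurons with a given layer and sign. The cited theorem applied to $\sZ^*\sZ$ and Proposition~\ref{prop:limit}(b) give $\|\sZ\|\to\Lambda_1$.
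\end{proof}

\begin{proposition}[Constrained Minima]\label{prop:min}
Let $0<\zeta<\Lambda_1^{-2}$. As quadratic forms in $u_1,\dots,u_l\in\R^{m_{l+1}}$,
\[
\min_{\bb_k^*\alpha_k=u_k}\big(\|\alpha\|^2-\zeta\|\sZ\alpha\|^2\big)\to\sum_{k=1}^l\Big(\|u_k\|^2-\Big(1-\frac1{\psi_k}\Big)\frac{\|u_1+\dots+u_k\|^2}{P_k}\Big).
\]
As quadratic forms in $u_2,\dots,u_{l+1}\in\R$,
\[
\min_{\langle f_k,\beta_k\rangle=u_{k+1}}\big(\|\beta\|^2-\zeta\|\sZ^*\beta\|^2\big)\to\sum_{k=1}^l\Big(u_{k+1}^2-\Big(1-\frac1{\psi_k}\Big)\frac{(u_{k+1}+\dots+u_{l+1})^2}{Q_k}\Big).
\]
Both limits are positive definite.
\end{proposition}
\begin{proof}
Work with independent gates. By Proposition~\ref{prop:one}, both objectives are uniformly positive definite with probability tending to $1$. This gives existence of the minima and the last claim. We have $\sZ^*=\sD(I-\sA^*\sD)^{-1}$ and $f_k=\sD_k\theta_kf_{k-1}$, so the second limit is the first one for the transposed network with its layers reversed.

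For the first limit, generate the weights from the top down as
\[
\theta_{k+1}=\bb_{k+1}(\bb_{k+1}^*\bb_{k+1})^{-1/2}Y_k^*+\Pi_{k+1}\tilde\theta_{k+1}.
\]
Here $\Pi_{k+1}$ projects away from the columns of $\bb_{k+1}$, and all $Y_k$ and $\tilde\theta_k$ have independent $\mathcal N(0,\sigma^2/m)$ entries. Then $\bb_k=\sD_kY_k(\bb_{k+1}^*\bb_{k+1})^{1/2}$. Tildes will denote operators built from $\tilde\theta$, and $\bb=\diag(\bb_1,\dots,\bb_l)$.

Substitute $\alpha=(I-\sA\sD)\pi$, so that $\sZ\alpha=\sD\pi$. We have $\bb_k^*\alpha_k=\bb_k^*\pi_k-\bb_{k-1}^*\pi_{k-1}$, with no second term for $k=1$. The constraints become $\bb^*\pi=p$ with $p_k=u_1+\dots+u_k$. Split each $\alpha_k$ along and orthogonally to $\bb_k$, and use $\Pi_k\theta_k=\Pi_k\tilde\theta_k$. The minimum equals $\sum_k\langle u_k,(\bb_k^*\bb_k)^{-1}u_k\rangle+\mathcal R$, where
\[
\mathcal R=\min_{\pi,d:\ \bb^*\pi=p}\big(\|(I-\tilde\sA\sD)\pi-\bb d\|^2-s^2\|\sD\pi\|^2\big).
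\]
At a minimizer put $v=((I-\tilde\sA\sD)\pi-\bb d)/s$. With a multiplier $d'$, the Lagrange conditions say
\[
\tilde K\binom v\pi=\binom{\bb d}{\bb d'},\qquad \bb^*v=0,\qquad \bb^*\pi=p .
\]
Pairing the second row with $\pi$ gives $s\|v\|^2-s\|\sD\pi\|^2=\langle p,d'\rangle$, so $\mathcal R=s\langle p,d'\rangle$. Moreover,
\[
\binom0p=\Gamma\binom d{d'},\qquad \Gamma=\diag(\bb,\bb)^*\,\tilde G\,\diag(\bb,\bb).
\]

Since $s\|\tilde\sZ\|\to s\Lambda_1<1$, the operator $\tilde G$ is bounded, and the series in Proposition~\ref{prop:limit}(a) may be summed. Also, $\tilde G$ is independent of the $Y_k$. For columns $y,y'$ of these matrices and a bounded $M$ independent of them, $\langle y,My'\rangle$ has conditional variance $O(1/m)$. Its conditional mean is $\frac{\sigma^2}m\tr M$ if the columns coincide, and $0$ otherwise. Hence $\Gamma$ tends to a direct sum, over layers and output coordinates, of the matrices
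\[
\E[D^2g_{k,D}]=\E\left[\frac{D^2}{1-\zeta\eps_kP_kQ_kD^2}\begin{pmatrix}s\eps_kQ_kD^2&1\\1&sP_k\end{pmatrix}\right]
=\begin{pmatrix}\frac{\psi_k-1}{sP_k}&\psi_k\\ \psi_k&sP_k\psi_k\end{pmatrix}.
\]
The determinant is $-\psi_k\ne0$, so $d'_k\to-(1-1/\psi_k)p_k/(sP_k)$. Substituting into $\mathcal R=s\langle p,d'\rangle$ gives the claim.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bulk}]
Every state is a limit of states as in Proposition~\ref{prop:limit}, so $\varrho$ exists. It is unique because its moments determine the compactly supported measure $\lambda^2d\varrho$. These moments are polynomials in the state, and the supports are uniformly bounded on bounded sets of states. Thus $\int g\,d\varrho$ is continuous in the state.

\emph{(i)} Replace the weights in $\sA$ by those of Proposition~\ref{prop:decouple}. Since $\sL-\tilde\sL=\sL(\sA-\tilde\sA)\sD\tilde\sL$, this changes $\sZ$ by bounded rank. So Proposition~\ref{prop:reduce} compares the eigenvalue counts of $\pm\cH_t$ with the singular value counts of $\tilde\sZ$, up to a bounded error. Condition on the forward vectors, backward vectors and gates. Along any sequence of their values whose states converge, Proposition~\ref{prop:limit}(b) and continuity give the claim. The states with norms at most $M$ form a compact set. The conditional probability of any fixed deviation therefore tends to $0$ uniformly on the given event.

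\emph{(ii)} This is Proposition~\ref{prop:edge}.

\emph{(iii)} For $\zeta<\Lambda^{-2}$, the solution dominates $(P^{(0)},Q^{(0)})$, so $\zeta v_k<1$. Together with Proposition~\ref{prop:limit}(c), this gives $W\le\Lambda^2$.

Let $\bar v=\sum_kv_k$. If $\bar v=0$, then $(P^{(0)},Q^{(0)})$ solves the pass for every $\zeta$ by \eqref{eq:phi}, and $\Lambda=0$. Otherwise put $\chi_k=v_k/\bar v$, and write $\chi_{<k}$ and $\chi_{>k}$ for its partial sums. For $\omega>0$, consider
\begin{equation}\label{eq:super}
\zeta=\omega e^{-\omega}/\bar v,\qquad \bar P_k=e^{\omega\chi_{<k}}P^{(0)}_k,\qquad \bar Q_k=e^{\omega\chi_{>k}}Q^{(0)}_k .
\end{equation}
Then
\[
\zeta\eps_k\lmax(D\bar P_kD\bar Q_k)\le\omega\chi_ke^{-\omega\chi_k}\le1-e^{-\omega\chi_k}.
\]
By \eqref{eq:phi}, $\E_k\Phi_{\zeta\eps_k}(D\bar P_kD,\bar Q_k)\preceq e^{\omega\chi_{<k+1}}\hat P^{(0)}_k$, and adding $\sF_{k+1}$ gives at most $\bar P_{k+1}$. The backward inequality is symmetric. So \eqref{eq:super} is a supersolution, and $\omega=1$ gives $\Lambda^2\le e\bar v$.

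For $n=1$ and $\bar v>0$, take $\zeta=1/(9W)$ and
\[
\bar P_k=P^{(0)}_k+\frac{\hat P^{(1)}_{k-1}}{2W}\le\frac32P^{(0)}_k,\qquad
\bar Q_k=Q^{(0)}_k+\frac{\hat Q^{(1)}_{k+1}}{2W}\le\frac32Q^{(0)}_k .
\]
Then $\zeta\eps_kD^2\bar P_k\bar Q_k\le\frac14$, so
\[
\Phi_{\zeta\eps_k}(D^2\bar P_k,\bar Q_k)-D^2\bar P_k\le\frac43\zeta\eps_kD^4\bar P_k^2\bar Q_k\le\frac{\eps_kD^4(P^{(0)}_k)^2Q^{(0)}_k}{2W}.
\]
By \eqref{eq:linear} and its backward counterpart, this is a supersolution.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:width}]
Both $\cH_0$ and $\cG_0$ are averages of the corresponding operators for single examples. Put $\gamma_i=\nabla\ell(0,y_i)$. The unit state has $P^{(0)}_k=k$, $Q^{(0)}_k=l+1-k$ and $D^2\le2$, so $\Lambda_1^2\le2e\sigma^{-2}\Sigma$. By Propositions~\ref{prop:reduce} and \ref{prop:one} and homogeneity,
\[
\|\cH_0-\cG_0\|\le2\Lambda_1\max_i\|x_i\|\|\gamma_i\|+o(1)\le C\sqrt\Sigma .
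\]
The parameter Jacobian $J_i$ of $N_i$ satisfies $J_iJ_i^*\to(l+1)\|x_i\|^2I$ by Proposition~\ref{prop:one}. The summands of $\cG_0$ are positive semidefinite. Hence $cl\le\|\cG_0\|\le Cl$ and $-\lmin(\cH_0)\le\|\cH_0-\cG_0\|$.

For the lower bounds we need linear growth of the least eigenvalue of the tangent kernel. This is known \citep{Hayou,TG}, and we include the argument. By the law of large numbers, the $F_k$ and the gate distributions converge to limits that do not depend on the widths, with $\E_kD^2=I$ and $(F_k)_{ii}=\|x_i\|^2$. Let $C_k$ be the matrix with entries $\E_k[D_{ii}D_{i'i'}]$. Fix $i\neq i'$, and let $\vartheta_k\in(0,\pi)$ be the limiting angle between $f_{k,i}$ and $f_{k,i'}$. With $c_\phi=2\sigma^2b^2/\pi>0$, the formulas of \citet{Cho} give
\[
\cos\vartheta_{k+1}=\cos\vartheta_k+c_\phi(\sin\vartheta_k-\vartheta_k\cos\vartheta_k),\qquad (C_{k+1})_{ii'}=1-c_\phi\vartheta_k .
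\]
The angles decrease to $0$, and $\vartheta_{k+1}=\vartheta_k-\frac13c_\phi\vartheta_k^2+O(\vartheta_k^3)$. So $c_\phi\vartheta_k\sim3/k$, and there is a $j_0$ such that the off-diagonal entries of $C_j$ lie in $[0,1-1/j]$ for $j\ge j_0$. Now
\[
\hat P^{(0)}_k=\sum_{j\le k}\sF_j\circ C_j\circ\dots\circ C_k .
\]
For $j_0\le j\le k/(2n)$, the matrix $C_j\circ\dots\circ C_k$ has unit diagonal and off-diagonal entries in $[0,1/(2n)]$, so it dominates $\frac12I$. The Schur product theorem gives $\hat P^{(0)}_k\succeq c_1kI$ for all $k\ge k_1$, with $c_1,k_1>0$ depending only on $\phi$ and the inputs.

Let $\mathcal S$ be the compact set of states with these $\sF_k$ and gate distributions, and with $\tr\sB_k=\frac1n\sum_i\|\gamma_i\|^2$. By Proposition~\ref{prop:one}, the distance of the initial state from $\mathcal S$ tends to $0$. On $\mathcal S$, the map $X\mapsto\E_k[DXD]$ preserves traces. Thus $\tr\hat P^{(0)}_l$ and $\tr Q^{(0)}_k$ are fixed positive multiples of $l$ and $l+1-k$. Using \eqref{eq:linear} and $\E[X^2]\succeq(\E X)^2$, we get
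\[
\Lambda^2\ge\frac{\tr\hat P^{(1)}_l}{\tr\hat P^{(0)}_l}\ge\frac{\sum_k\eps_k\tr\big((\hat P^{(0)}_k)^2Q^{(0)}_k\big)}{\tr\hat P^{(0)}_l}\ge\frac{c_2}l\sum_{k\ge k_1}\frac{k^2(l+1-k)}{w_k}.
\]
As the widths are nonincreasing, the indices $k\ge(l+1)/2$ carry at least half of $\Sigma$. For $l\ge2k_1$ we conclude that $\Lambda>c\sqrt\Sigma$ on $\mathcal S$.

Choose a bounded continuous $g\ge0$ that is positive exactly on $(c\sqrt\Sigma,\infty)$. Then $\int g\,d\varrho$ is bounded away from $0$ near $\mathcal S$. Theorem~\ref{thm:bulk}(i), applied to $g$ and its reflection, shows that $\lmax(\cH_0)$ and $-\lmin(\cH_0)$ exceed $c\sqrt\Sigma$. We also have $\lmax(\cH_0)\ge cl-C\sqrt\Sigma$. Combining the two bounds and decreasing $c$ finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
\emph{(i)} Since $N\to0$, evaluating the derivatives of $\ell$ at $0$ changes $\cH_0$ by $o(1)$ in norm. Choose orthonormal output coordinates in which $\nabla^2\ell(0,y)=\diag(h_1,h_2,\dots)$ and $\gamma$ points along the first axis, so $h_1=h$. Let $f_k$, $\bb_k$ and $\sZ$ belong to the unit input $x/\|x\|$, and let $b_k$ be the first column of $\bb_k$. For a direction $\delta$, put
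\[
\alpha_k=\delta_kf_{k-1},\quad \beta_k=\delta_{k+1}^*b_{k+1}\quad(k\le l),\qquad u_k=\bb_k^*\delta_kf_{k-1}\quad(k\le l+1).
\]
By \eqref{eq:hess} and homogeneity,
\begin{equation}\label{eq:form}
\langle\delta,\cH_0\delta\rangle=\|x\|^2\sum_jh_j\Big(\sum_ku_{k,j}\Big)^2+2c_0\langle\beta,\sZ\alpha\rangle .
\end{equation}
The gradient is proportional to $\delta_k=b_kf_{k-1}^*$. For this direction the last term tends to $0$ by the last claim of Proposition~\ref{prop:one}, each $u_k$ tends to the first basis vector, and $\|\delta\|^2\to l+1$. Hence $S_0\to S$.

A triple $(\alpha,\beta,u)$ comes from some $\delta$ exactly when $\bb_k^*\alpha_k=u_k$ and $\langle f_k,\beta_k\rangle=u_{k+1,1}$ for $k\le l$. The least squared Frobenius norm of a matrix $X$ with compatible prescribed values of $Xf$ and $X^*b$ is
\[
\frac{\|Xf\|^2}{\|f\|^2}+\frac{\|X^*b\|^2}{\|b\|^2}-\frac{\langle b,Xf\rangle^2}{\|f\|^2\|b\|^2}.
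\]
So the least $\|\delta\|^2$ for a given triple is $(1+o(1))\mathcal N$ uniformly, where
\[
\mathcal N=\|\alpha\|^2+\|\beta\|^2+\|u_{l+1}\|^2-\sum_{k=2}^{l+1}u_{k,1}^2\ge(1-o(1))\|u\|^2 .
\]
It suffices to find the extreme values of the ratio of \eqref{eq:form} to $\mathcal N$.

Fix $\lambda>c_0\Lambda_1$ and let $s=c_0/\lambda$. We minimize $\mathcal N\mp\lambda^{-1}\langle\delta,\cH_0\delta\rangle$ over $\alpha,\beta$ with $u$ fixed. The part involving $\alpha,\beta$ is the quadratic form of
\[
M=\begin{pmatrix}I&\mp s\sZ^*\\ \mp s\sZ&I\end{pmatrix},
\]
which is uniformly positive definite. With $\ff=\diag(f_1,\dots,f_l)$, its constrained minimum is the quadratic form of the inverse of $\diag(\bb,\ff)^*M^{-1}\diag(\bb,\ff)$. The off-diagonal blocks of this last matrix tend to $0$ by Proposition~\ref{prop:one}. Its diagonal blocks are $\bb^*(I-\zeta\sZ^*\sZ)^{-1}\bb$ and $\ff^*(I-\zeta\sZ\sZ^*)^{-1}\ff$, and their inverses represent the two minima in Proposition~\ref{prop:min}.

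The minimum therefore converges to a sum of forms on $\R^{l+1}$, one for each output coordinate. The first one is
\begin{equation}\label{eq:first}
\|u\|^2-\cT_\zeta(u)\mp\frac{h\|x\|^2}\lambda\Big(\sum_ku_k\Big)^2 .
\end{equation}
The others have $h_j\in[0,h]$ in place of $h$ and lack the terms of $\cT_\zeta$ with denominator $Q_k$. For the upper sign they dominate \eqref{eq:first}. For the lower sign they are positive definite by Proposition~\ref{prop:min}.

If \eqref{eq:first} is positive definite, we conclude that $\lmax(\pm\cH_0)\le\lambda+o(1)$. If it is not, a unit vector $u$ on which it is nonpositive gives $\lmax(\pm\cH_0)\ge\lambda-o(1)$. Theorem~\ref{thm:bulk}(i) gives $\lmax(\pm\cH_0)\ge c_0\Lambda_1-o(1)$ in any case. These three statements prove (i).

\emph{(ii)} Here $D^2\in\{0,\kappa\}$, so $1-1/\psi(z)=\kappa z$, $v_k=\kappa\eps_kk(l+1-k)$ and $V=c_0^2\bar v$. Since $P_k\ge k$ and $Q_k\ge l+1-k$, the all ones vector satisfies
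\[
\cT_\zeta(1,\dots,1)\ge\zeta\kappa\sum_k\eps_k\big((l+1-k)k^2+k(l+1-k)^2\big)=(l+1)V/\lambda^2 .
\]
Every $\lambda$ in the set defining $\lambda_+$ thus has $V/\lambda^2+S/\lambda<1$, that is, $\lambda>\lambda_0$. Next, for any $(a,b)$, Proposition~\ref{prop:limit}(c) applied to $\hat P_l$ and $\hat Q_1$ gives
\begin{equation}\label{eq:low}
l\Lambda_1^2\ge\kappa\sum_k\eps_kk^2(l+1-k),\qquad l\Lambda_1^2\ge\kappa\sum_k\eps_kk(l+1-k)^2 .
\end{equation}
Adding these shows that $\lambda_-^2\ge c_0^2\Lambda_1^2\ge V/2$.

For the upper bounds, let $\omega>0$ and $\lambda^2>Ve^\omega/\omega$. By Proposition~\ref{prop:edge}, $\lambda>c_0\Lambda_1$ and $(P,Q)$ is dominated by \eqref{eq:super}. Applying Cauchy--Schwarz to the partial sums of $u$ gives
\[
\cT_\zeta(u)\le e^{-\omega}\sum_{i=1}^{l+1}u_i^2\Big(\sum_{k\ge i}\omega\chi_ke^{\omega\chi_{>k}}+\sum_{k<i}\omega\chi_ke^{\omega\chi_{<k}}\Big).
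\]
After using $\omega\chi_k\le e^{\omega\chi_k}-1$, both inner sums telescope. Their total is at most
\[
(e^{\omega(1-\chi_{<i})}-1)+(e^{\omega\chi_{<i}}-1)\le e^\omega-1 .
\]
Hence $\cT_\zeta(u)\le(1-e^{-\omega})\|u\|^2$. Taking $\omega=1$ gives $\lambda_-^2\le eV$. For every $\omega>0$ we also get
\[
\lambda_+\le\max\big(Se^\omega,\sqrt{Ve^\omega/\omega}\big).
\]
With $\omega=V/\lambda_0^2=1-S/\lambda_0\in(0,1]$, the two entries are $(1-\omega)e^\omega\lambda_0\le\lambda_0$ and $e^{\omega/2}\lambda_0$.

It remains to prove optimality. For $l=1$ we have $c_0^2\Lambda_1^2=V$ and $\cT_\zeta(u)=V\lambda^{-2}\|u\|^2$, so $\lambda_+=\lambda_0$. For the other extreme, set $w_k=1$ on $q\ge2$ consecutive layers $[k_0:k_1]$. For $0<\zeta<\Lambda_1^{-2}$, put
\[
\Psi=\prod_{k=k_0}^{k_1}\psi_k,\qquad z=\zeta\kappa\sigma^{-2}k_0(l+1-k_1).
\]
The pass gives $P_kQ_k\ge k_0(l+1-k_1)\Psi/\psi_k$ on these layers. So $1-1/\psi_k\ge z\Psi/\psi_k$, which means $\psi_k\ge1+z\Psi$. Therefore $\Psi\ge(1+z\Psi)^q$, and
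\[
z\le\sup_{y>0}\frac y{(1+y)^q}=\frac1q\Big(1-\frac1q\Big)^{q-1}.
\]
Place the $q$ layers in the middle, let the other $w_k$ tend to infinity, and then let $l\to\infty$. Then $V\sim c_0^2\kappa\sigma^{-2}qk_0(l+1-k_1)$. It follows that $\liminf c_0^2\Lambda_1^2/V\ge(1-1/q)^{1-q}$ and $\limsup S^2/V=O(1/q)$. Since $\lambda_+\ge c_0\Lambda_1$, letting $q\to\infty$ brings $\lambda_+/\lambda_0$ arbitrarily close to $\sqrt e$.

\emph{(iii)} Write $j=l+1-k$. For $r=2$ we have $\Sigma=\sum_{j=1}^l(l+1-j)/j\sim l\log l$. The first inequality in \eqref{eq:low} gives $\lambda_-^2\ge(1-o(1))V$.

For the upper bound, put $\chi_k=k/(j\Sigma)$. These numbers sum to $1$ and are $O(1/(j\log l))$. Fix $\omega\in(0,1)$ and take
\[
\bar\zeta=\omega^3c_0^2/V,\qquad \bar P_k=\frac k{1-\omega\chi_{<k}},\qquad \bar Q_k=\frac j\omega .
\]
Then $z_k=\bar\zeta\eps_k\bar P_k\bar Q_k$ satisfies $\kappa z_k=\omega^2\chi_k/(1-\omega\chi_{<k})=O(1/(j\log l))$. As $1-1/\psi(z)=\kappa z+O(z^2)$, for large $l$ we have $1-1/\psi(z)\le\kappa z/\omega$ on $[0,\max_kz_k]$. This yields
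\[
\psi(z_k)\le\frac{1-\omega\chi_{<k}}{1-\omega\chi_{<k+1}},
\]
so $1+\psi(z_k)\bar P_k\le\bar P_{k+1}$. Also, $1+\psi(z_k)\bar Q_k\le1+j/\omega+O(1/\log l)\le\bar Q_{k-1}$ for large $l$. Thus $(\bar P,\bar Q)$ is a supersolution.

For $\zeta<\bar\zeta$, Proposition~\ref{prop:edge} now gives
\[
\frac{1-1/\psi_k}{P_k}\le\frac{\kappa\bar\zeta\eps_k\bar Q_k}\omega=\frac{\omega\chi_k}k,\qquad \frac{1-1/\psi_k}{Q_k}=O\Big(\frac1{j^2\log l}\Big).
\]
By Cauchy--Schwarz, the terms of $\cT_\zeta(u)$ with denominator $P_k$ sum to at most $\omega\|u\|^2$. Hardy's inequality $\sum_jj^{-2}(y_1+\dots+y_j)^2\le4\sum_jy_j^2$ bounds the remaining terms by $O(1/\log l)\|u\|^2$. Hence $\lambda_-^2\le V/\omega^3$ for large $l$, and we let $\omega\to1$.
\end{proof}

\end{document}
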